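# The rate of side information needed to reach the Gel'fand-Pinsker capacity: A less-noisy criterion for regular channels

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a finite memoryless channel with classical output. Its i.i.d. state is described to the encoder, at rate $R_S$, by a helper who does not know the message. A lossless description, of rate $H[S]$, yields the Gel'fand-Pinsker capacity. We prove that for almost every binary-output channel no smaller rate does, however large the state alphabet. For these channels, lowering $R_S$ by a small $\Delta$ costs $\Theta(\Delta/\log(1/\Delta))$ in capacity.

For larger output alphabets we assume positive transition probabilities, a nondegenerate Gel'fand-Pinsker optimizer, and distinct optimal input laws in distinct states. We then give a criterion in terms of a single-letter less-noisy coefficient $\eta$. If $\eta<1$, the same two conclusions hold. If $\eta>1$ and some strategy used by the optimizer is not injective, a rate below $H[S]$ suffices. In an explicit family with one bit of state, we determine the required rate exactly and show that it can be arbitrarily small.

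## 1 Introduction

Coding theorems for channels with state usually give the encoder the whole state sequence. When the state must be reported over a link of finite rate, three parties are involved. Charlie sees $S^n$ and sends Alice a description of rate $R_S$. Alice uses it to transmit a message that Charlie does not know. Bob sees only the channel output.

Warsi and Coon [1] found the capacity region of this problem for arbitrary sequences of classical-quantum channels. In terms of spectral information rates, it consists of the pairs with
$$R\le \underline{\mathbf I}[\mathbf U;\mathbf B]-\overline{\mathbf I}[\mathbf U;\tilde{\mathbf S}],\qquad R_S\ge \overline{\mathbf I}[\mathbf S;\tilde{\mathbf S}] \tag{1}$$
for some sequence of Markov chains $S^n-\tilde S^n-(U^n,X^n)$. The auxiliary variables range over all block lengths, so (1) does not readily show how small $R_S$ can be for a given channel.

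We take up this question for an i.i.d. state $S\sim P$ and a memoryless channel $W(y|x,s)$ with finite classical alphabets. Let $C(R_S)$ denote the capacity. The following two results are also the starting point of [1].

**Theorem 1** (Heegard and El Gamal [2], in the form quoted in [1]). *We have*
$$C(R_S)\ge C_{\rm HE}(R_S):=\sup\big(I[U;Y]-I[U;\tilde S]\big),$$
*where the supremum is over laws $P(s)p(\tilde s|s)p(u,x|\tilde s)W(y|x,s)$ with $I[S;\tilde S]<R_S$.*

**Theorem 2** (Gel'fand and Pinsker [3]). *If Alice knows $S^n$, the capacity is*
$$C_{\rm GP}=\max_{p(u,x|s)}\big(I[U;Y]-I[U;S]\big).$$
*The maximum is attained with $U$ a random strategy, that is, a random map $\mathcal S\to\mathcal X$, and $X=U(S)$.*

The choice $\tilde S=S$ recovers $C_{\rm GP}$ from Theorem 1, or from (1), at description rate $H[S]$. We ask whether this rate can be improved. Define
$$R_S^*:=\inf\{R_S: C(R_S)=C_{\rm GP}\}\le H[S].$$
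This is the counterpart of Cover's question on the critical rate of a relay link [4], which was answered for Gaussian channels in [5] and for discrete channels in [6].

The function $C(R_S)$ is known when Bob also sees the state [7], and for certain additive noise channels [8]. Causal and message-cognizant helpers are studied in [9, 10]. The two natural upper bounds on $C(R_S)$ do not settle our question. Giving Bob the state generally raises the capacity above $C_{\rm GP}$. Giving Charlie the message lets him send $X^n$ itself, so that bound is useless for $R_S\ge\log|\mathcal X|$. We know of no earlier converse that forces a lossless description on channels where Bob would benefit from the state.

### Our Result

We call a channel *regular* if $W>0$ and the maximization over strategies in Theorem 2 has a unique solution $p^*$, which satisfies strict complementarity (Definition 2). It is *separating* if the input laws $p^*_{X|S}(\cdot|s)$ are distinct. Let $\eta\in[0,\infty]$ be the least constant such that, under $p^*$,
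$$I[V;S]\le\eta\, I[V;Y]\qquad\text{for every finite } V \text{ with } V-U-(S,Y).$$
Thus $\eta\le1$ says that $Y$ is a less noisy observation of $U$ than $S$ is, in the sense of [11] with the law of $U$ held fixed.

**Theorem 3.** *Let the channel be regular and separating, with $|\mathcal S|\ge2$.*

*(a) If $\eta<1$, then $R_S^*=H[S]$. Moreover, as $\Delta\downarrow0$,*
$$C_{\rm GP}-C(H[S]-\Delta)=\Theta\!\left(\frac{\Delta}{\log(1/\Delta)}\right).$$

*(b) If $\eta>1$ and some strategy used by $p^*$ is not injective, then $R_S^*<H[S]$. The second condition is automatic when $|\mathcal S|>|\mathcal X|$.*

*(c) For every value of $\eta$, we have $C_{\rm GP}-C_{\rm HE}(H[S]-\Delta)=\Theta(\Delta/\log(1/\Delta))$ as $\Delta\downarrow0$.*

Both alternatives occur on large sets of channels.

**Theorem 4.** *(a) Fix $|\mathcal X|\ge2$, $|\mathcal Y|=2$ and a positive law $P$ on at least two states. Lebesgue-almost every $W$ is regular and separating and has $\eta<1$.*

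*(b) For every $\varepsilon>0$ there is a regular separating channel with a uniform binary state, four inputs and four outputs, such that $R_S^*=I_{p^*}[X;S]<\varepsilon$. Every channel in some neighbourhood of it satisfies the hypotheses of Theorem 3(b).*

**Corollary 1.** *(a) In the setting of Theorem 4(a), for almost every $W$, any sequence of auxiliary variables attaining $R=C_{\rm GP}$ in (1) has $\overline{\mathbf I}[\mathbf S;\tilde{\mathbf S}]\ge H[S]$.*

*(b) On a nonempty open set of channels, $C_{\rm HE}(R_S)<C(R_S)$ for an interval of rates $R_S$.*

*Proof.* (a) By (1), such a sequence gives $R_S^*\le\overline{\mathbf I}[\mathbf S;\tilde{\mathbf S}]$. Apply Theorems 3(a) and 4(a).

(b) Take the channels of Theorem 4(b) and $R_S^*<R_S<H[S]$, and apply Theorem 3(c). ∎

The idea of the converse is as follows. Charlie does not know the message, so the law of $X_i$ given $S^n$ depends only on his description. We show that when $\eta<1$, a nearly optimal code makes this law close to $p^*_{X|S}(\cdot|S_i)$ for most $i$. The state can then be read from the description. The proof uses the auxiliary receiver method of Gohari and Nair [12], with a receiver that sees the state and a very noisy copy of the input.

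## 2 Definition

Logarithms are natural, $\|\cdot\|$ is the $\ell_1$ norm, and $h$ is the binary entropy function. The law $P$ is positive and all auxiliary variables are finite. The letters $c,K$ denote positive constants that depend only on $(P,W)$ and may change from line to line.

A positive stochastic matrix $\Lambda$ is a proper mixture of a matrix with identical rows and another stochastic matrix. Convexity therefore gives Doeblin's contraction: for some $\kappa<1$ and all $p,p'$,
$$D(p\Lambda\|p'\Lambda)\le\kappa D(p\|p'). \tag{2}$$

**Definition 1.** As in [1], an $(n,M_n,M_{e,n},\varepsilon_n)$ code consists of

- a state encoding $f_{e,n}:\mathcal S^n\to[1:M_{e,n}]$,
- a possibly randomized encoder $f_n:[1:M_n]\times[1:M_{e,n}]\to\mathcal X^n$,
- a decoder with error probability at most $\varepsilon_n$ for a uniform message independent of $S^n$.

The capacity $C(R_S)$ is the supremum of $\liminf\frac1n\log M_n$ over code sequences with $\varepsilon_n\to0$ and $\limsup\frac1n\log M_{e,n}\le R_S$.

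A tuple $(U,S,X,Y)$ is *admissible* if its law has the form $P(s)p(u,x|s)W(y|x,s)$. Here $U$ need not be a strategy. The *gap* of the tuple is
$$\gamma:=C_{\rm GP}-I[U;Y]+I[U;S]\ge0.$$
We write $\mu_U$ for the conditional law of $(S,X)$ given $U$.

Let $\mu$ be a law on $\mathcal S\times\mathcal X$, with state marginal $q$ and output law $\mu W$. For a positive law $\beta$ on $\mathcal Y$ and $\lambda\in\mathbb R^{\mathcal S}$, put
$$G(\mu):=D(\mu W\|\beta)-D(q\|P)-\sum_sq(s)\lambda(s). \tag{3}$$
Every admissible tuple satisfies
$$\sum_sP(s)\lambda(s)-I[U;Y]+I[U;S]=-\mathbb E\,G(\mu_U)+D(p_Y\|\beta). \tag{4}$$

For a strategy $u$, let $W_u(y|s):=W(y|u(s),s)$, and let $G_u(q)$ be the value of $G$ at the law $q(s)\mathbf 1\{x=u(s)\}$. Any $\mu$ is the mixture of these laws with weights $\nu(u):=\prod_s\mu(u(s)|s)$, where $\mu(\cdot|s)$ is arbitrary if $q(s)=0$. Hence
$$-G(\mu)=\sum_u\nu(u)\Big(-G_u(q)+D(qW_u\|\mu W)\Big). \tag{5}$$

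The next lemma records the optimality conditions for Theorem 2.

**Lemma 1.** *Let $W>0$.*

*(a) For any $(\beta,\lambda)$, each $G_u$ has a unique maximizer $q_u$, and $q_u$ is positive. With $b_u:=q_uW_u$,*
$$G_u(q)\le G_u(q_u)-c\|q-q_u\|^2, \tag{6}$$
$$\sum_yW_u(y|s)\log\frac{b_u(y)}{\beta(y)}-\log\frac{q_u(s)}{P(s)}-\lambda(s)=G_u(q_u)\quad\text{for all }s. \tag{7}$$

*(b) Exactly one pair $(\beta,\lambda)$ satisfies $\sum_sP(s)\lambda(s)=C_{\rm GP}$ and $G\le0$.*

*Proof.* (a) A maximizer $q_u$ is positive, since moving mass $t$ to an unused state raises $G_u$ by $t\log(1/t)+O(t)$. Let $k(s)$ be the left side of (7). Then
$$G_u(q)=D(qW_u\|b_u)-D(q\|q_u)+\sum_sq(s)k(s).$$
Both divergences are stationary at $q_u$, so $k$ is constant. This gives (7). Now (2) and Pinsker's inequality give (6).

(b) Take an optimal tuple and let $\beta$ be its output law. Put $g(\mu):=D(\mu W\|\beta)-D(q\|P)$. Let $\bar g(q)$ be the supremum of $\mathbb E\,g(\mu_U)$ over finite mixtures with state marginal $q$. This function is bounded and concave.

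Mix any admissible tuple, with weight $t$, into the optimal one, keeping their labels disjoint. The objective becomes $(1-t)C_{\rm GP}+t\,\mathbb E g(\mu_U)-O(t^2)$, which cannot exceed $C_{\rm GP}$. Hence $\bar g(P)=C_{\rm GP}$. A supporting hyperplane of $\bar g$ at the interior point $P$ provides $\lambda$.

For uniqueness, apply (4) to a fixed optimal tuple in which $U$ is a strategy. It forces $\beta=p_Y$. For every used $u$, it also forces $q_u=p_{S|U=u}$ and $G_u(q_u)=0$. Then (7) determines $\lambda$. ∎

From now on $(\beta,\lambda)$ is this pair. Call a strategy *tight* if $G_u(q_u)=0$, and let $\mathcal U$ be the set of tight strategies. For a law $\alpha$ on $\mathcal U$, write $\alpha q:=\sum_u\alpha(u)q_u$ and $\alpha b:=\sum_u\alpha(u)b_u$. By (4), the optimal joint laws of strategy and state are exactly the laws $\alpha(u)q_u(s)$ with
$$\alpha q=P,\qquad\alpha b=\beta. \tag{8}$$

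**Definition 2.** The channel is *regular* if $W>0$, exactly one law $\alpha^*$ on $\mathcal U$ solves (8), and $\alpha^*(u)>0$ for every $u\in\mathcal U$.

For a regular channel, the vectors $(q_u,b_u)$, $u\in\mathcal U$, are linearly independent. Otherwise $\alpha^*$ could be perturbed without violating (8).

If $\eta<\infty$, then for every law $\alpha$ on $\mathcal U$,
$$D(\alpha q\|P)\le\eta\,D(\alpha b\|\beta). \tag{9}$$
To see this, take a binary $V$ with $\Pr\{V=1\}=t$ and $p_{U|V=1}=\alpha$. Then $I[V;S]=tD(\alpha q\|P)+O(t^2)$, and similarly for $Y$. Let $t\to0$.

## 3 Proof of Theorem 3

### 3.1 Achievability

We superpose Alice's code on a quantization of the state. A common layer of this kind already appears in the general theorem of [2], which allows descriptions at both ends. What matters here is when the layer costs no message rate.

**Lemma 2.** *Extend $p^*$ by a variable $V$ with $V-U-(S,X,Y)$ and $I[V;S]>I[V;Y]$. Let $\tilde S$ be a function of $(V,S)$ such that $(U,X)-(V,\tilde S)-S$. Then $R_S^*\le I[V\tilde S;S]$.*

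*Proof.* Given $(U,V,\tilde S)$, the input $X=U(S)$ is both independent of $S$ and a function of $S$. It is therefore a function $x(U,V,\tilde S)$. Also, $I[U;\tilde S|V]=I[U;S|V]$.

We use typicality and the covering and packing lemmas of [13, Chapters 2 and 3]. Charlie, Alice and Bob use tolerances $\epsilon_1\ll\epsilon_2\ll\epsilon_3$, all arbitrarily small. Fix $R_0>I[V;S]$ and $R_1>I[U;S|V]$.

**The codebook:** Draw $V^n[k]$, $k\le e^{nR_0}$, i.i.d. from $p_V$. For each $k$, draw $U^n[k,m,\ell]$, for $m\le e^{nR}$ and $\ell\le e^{nR_1}$, independently from $\prod_ip_{U|V}(\cdot|V_i[k])$.

**Charlie's encoding strategy:** Charlie finds the least $k^\star$ for which $(V^n[k^\star],S^n)$ is typical, and computes $\tilde S^n$. He sends $k^\star$ and the index of $\tilde S^n$ among the sequences typical with $V^n[k^\star]$. His rate can be made arbitrarily close to $I[V;S]+H[\tilde S|V]=I[V\tilde S;S]$.

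**Alice's encoding strategy:** Alice finds the least $\ell^\star$ for which $(U^n[k^\star,m,\ell^\star],V^n[k^\star],\tilde S^n)$ is typical. She applies $x(\cdot)$ letter by letter.

**Bob's decoding strategy:** Bob looks for the unique $m$ such that $(V^n[k],U^n[k,m,\ell],Y^n)$ is typical for some $(k,\ell)$.

**Probability of error analysis:** Both encoders succeed with probability tending to one, by the covering lemma.

Given $S^n$ and $V^n[k^\star]$, the law of Alice's codeword is invariant under permutations that fix $(V^n[k^\star],\tilde S^n)$. Apply the law of large numbers for sampling without replacement within each class $(v,\tilde s)$. It shows that the joint type is close to $p(v,\tilde s,s)p(u|v,\tilde s)$ with high probability. This is the intended law, so the transmitted codeword passes Bob's test with high probability.

Now consider $m'\ne m$. For $k=k^\star$, the words $U^n[k,m',\ell]$ are independent of $Y^n$ given $V^n[k^\star]$. They cause vanishing error if
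$$R+R_1<I[U;Y|V].$$

For $k\ne k^\star$, condition on $(S^n,k^\star,Y^n)$. Then $V^n[k]$ has either its original law or that law conditioned on failing Charlie's test. Since $I[V;S]>0$, failure has probability at least $1/2$ for large $n$. The usual packing estimate thus loses at most a factor of two. These words cause vanishing error if
$$R+R_0+R_1<I[UV;Y]=I[U;Y].$$

As $R_0$ and $R_1$ approach their lower limits, the two conditions become $R<C_{\rm GP}+I[V;S]-I[V;Y]$ and $R<C_{\rm GP}$. Hence every $R<C_{\rm GP}$ is achievable. ∎

**Proof of part (b):** Since $\eta>1$, some $V_0$ with $V_0-U-(S,X,Y)$ has $I[V_0;S]>I[V_0;Y]$. Let $u_0\in\mathcal U$ be a strategy that is not injective. When $U=u_0$, replace $V_0$ by a new symbol $\star$ with probability $t$, using an independent coin. Call the result $V$. For small $t>0$ we still have $I[V;S]>I[V;Y]$.

Put $\tilde S=u_0(S)$ if $V=\star$, and $\tilde S=S$ otherwise. In the first case $(V,\tilde S)$ determines $(U,X)$, and in the second it determines $S$. So Lemma 2 applies and gives
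$$R_S^*\le H[S]-t\,\alpha^*(u_0)\,H[S|X,U=u_0].$$
The last entropy is positive because $q_{u_0}$ has full support. This proves (b).

**Achievability in parts (a) and (c):** Let $\tilde S=S$ with probability $1-\epsilon$, and otherwise let $\tilde S$ be an independent sample from $P$. Draw $U$ from $p^*_{U|S}(\cdot|\tilde S)$ and set $X=U(\tilde S)$.

Then $I[U;\tilde S]=I_{p^*}[U;S]$. The law of $(U,Y)$ is within $2\epsilon$ of $p^*_{UY}$, which is positive on $\mathcal U\times\mathcal Y$. The rate in Theorem 1 is therefore at least $C_{\rm GP}-K\epsilon$. Moreover,
$$H[S|\tilde S]\ge\sum_sP(s)\,h\big(\epsilon(1-P(s))\big)\ge c\,\epsilon\log(1/\epsilon).$$
Take $\epsilon$ to be a large enough constant multiple of $\Delta/\log(1/\Delta)$. For small $\Delta$ we obtain
$$C(H[S]-\Delta)\ge C_{\rm HE}(H[S]-\Delta)\ge C_{\rm GP}-\frac{K\Delta}{\log(1/\Delta)}. \tag{10}$$

### 3.2 Converse

We first show that an admissible tuple with a small gap is close to the optimizer, whatever the alphabet of $U$. For $u\in\mathcal U$, put $\mu^u(s,x):=q_u(s)\mathbf 1\{x=u(s)\}$.

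**Lemma 3.** *Let the channel be regular. For every admissible tuple with gap $\gamma$, there is a $\mathcal U$-valued function $\hat U$ of $U$ such that each of*
$$\Pr\{X\ne\hat U(S)\},\qquad\mathbb E\|\mu_U-\mu^{\hat U}\|^2,\qquad\|p_{\hat US}-p^*_{US}\|^2,\qquad\|p_{SX}-p^*_{SX}\|^2$$
*is at most $K\gamma$.*

*Proof.* Fix $\mu$, with state marginal $q$ and weights $\nu$ as in (5). For $u\in\mathcal U$ put
$$d(u):=\|q-q_u\|+\|\mu W-b_u\|,$$
and let $\hat u$ minimize $d$. We bound the bracket in (5) for each strategy $u$.

- If $u$ is tight, then $d(u)\le2\|q-q_u\|+\|\mu W-qW_u\|$. By (6) and Pinsker's inequality, the bracket is at least $c\,d(u)^2$.
- If $u$ is tight and $u\ne\hat u$, then also $d(u)\ge c$, because the points $(q_u,b_u)$ are distinct.
- If $u$ is not tight, the bracket is at least $-G_u(q_u)\ge c$.

Since $d(\hat u)\le4$, every bracket is at least $c\,(d(\hat u)^2+\mathbf 1\{u\ne\hat u\})$. Hence
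$$-G(\mu)\ge c\big(\|q-q_{\hat u}\|^2+1-\nu(\hat u)\big).$$
On the other hand,
$$\mu\{x\ne\hat u(s)\}\le1-\nu(\hat u),\qquad\|\mu-\mu^{\hat u}\|\le2(1-\nu(\hat u))+\|q-q_{\hat u}\|.$$
Apply this to $\mu=\mu_U$ and average. By (4), $-\mathbb EG(\mu_U)\le\gamma$, so the first two bounds follow.

Let $\alpha$ be the law of $\hat U$. By the second bound, $p_{\hat US}$ is within $K\sqrt\gamma$ of $\alpha(u)q_u(s)$, and $p_{SX}$ is within $K\sqrt\gamma$ of $\sum_u\alpha(u)\mu^u$. Also $D(p_Y\|\beta)\le\gamma$ by (4). Therefore
$$\|\alpha q-P\|+\|\alpha b-\beta\|\le K\sqrt\gamma.$$
Linear independence gives $\|\alpha-\alpha^*\|\le K\sqrt\gamma$, which proves the last two bounds. ∎

Put $\psi(t):=t\log(e+1/t)$ and $\psi(0):=0$. This function is continuous and increasing, and $\psi(Kt)\le K\psi(t)$ for $K\ge1$.

**Lemma 4.** *Let the channel be regular and separating. Let $T$ be jointly distributed with $S\sim P$, and let $\pi_T$ be a law on $\mathcal X$ determined by $T$. If $\mathbb E\|\pi_T-p^*_{X|S}(\cdot|S)\|^2\le\xi$, then $H[S|T]\le K\psi(\xi)$.*

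*Proof.* Estimate $S$ by the state $s$ for which $p^*_{X|S}(\cdot|s)$ is nearest to $\pi_T$. These laws are distinct, so Markov's inequality bounds the error probability by $K\xi$. Now apply Fano's inequality. ∎

**The auxiliary receiver:** For $0\le\delta\le1/2$, let $J$ be generated from $X$, with fresh randomness, by the channel
$$N(j|x):=\delta\,\mathbf 1\{j=x\}+\frac{1-\delta}{|\mathcal X|},\qquad j\in\mathcal X.$$
The auxiliary receiver observes $Z:=(S,J)$. For laws $\pi,\pi'$ on $\mathcal X$, Pinsker's inequality and the bound $D\le\chi^2$ give
$$\tfrac12\delta^2\|\pi-\pi'\|^2\le D(\pi N\|\pi'N)\le2|\mathcal X|\,\delta^2\|\pi-\pi'\|^2. \tag{11}$$

**Lemma 5.** *Let the channel be regular with $\eta<1$. There is a $\delta>0$, depending only on $(P,W)$, such that for every admissible tuple with gap $\gamma$ and every function $V$ of $U$,*
$$I[X;J|US]\le\gamma/2,\qquad I[V;Z]-I[V;Y]\le K\gamma. \tag{12}$$

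*Proof.* By (11),
$$I[X;J|US]\le\mathbb E\,D\big(N(\cdot|X)\,\|\,N(\cdot|\hat U(S))\big)\le8|\mathcal X|\delta^2\Pr\{X\ne\hat U(S)\}.$$
Lemma 3 gives the first inequality for all small $\delta$.

For the second, we begin with the exact mixtures $\mu^\alpha:=\sum_u\alpha(u)\mu^u$. By (9), $\alpha b=\beta$ implies $\alpha q=P$, and hence $\alpha=\alpha^*$. Since $\alpha^*$ is positive, the vectors $b_u$ are linearly independent. So for some $c_0>0$,
$$D(\alpha b\|\beta)-D(\alpha q\|P)\ge(1-\eta)D(\alpha b\|\beta)\ge2c_0\|\alpha-\alpha^*\|^2.$$

Let $\zeta_\alpha$ be the law of $Z$ under $\mu^\alpha$, and put $\zeta^*:=\zeta_{\alpha^*}$. All $q_u$ are positive, so the law of $X$ given $S=s$ under $\mu^\alpha$ is Lipschitz in $\alpha$. The chain rule and (11) give
$$D(\zeta_\alpha\|\zeta^*)\le D(\alpha q\|P)+K\delta^2\|\alpha-\alpha^*\|^2,$$
with $K$ independent of $\delta$. Fix $\delta>0$ small enough that also $K\delta^2\le c_0$. Then
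$$D(\zeta_\alpha\|\zeta^*)-D(\alpha b\|\beta)\le-c_0\|\alpha-\alpha^*\|^2. \tag{13}$$

We now pass to the given tuple. For each value $v$, let $\alpha_v$ be the law of $\hat U$ given $V=v$, and put
$$a_v:=\|\alpha_v-\alpha^*\|,\qquad e_v:=\|p_{SX|V=v}-\mu^{\alpha_v}\|.$$
Jensen's inequality and Lemma 3 give $\mathbb E\,e_V^2\le K\gamma$. Use the identity
$$D(p'\|r)-D(p\|r)=D(p'\|p)+\sum(p'-p)\log\frac pr$$
with $(p',p,r)=(p_{Z|V=v},\zeta_{\alpha_v},\zeta^*)$, and again with $(p_{Y|V=v},\alpha_vb,\beta)$. In both cases the entries of $p$ and $r$ are bounded below by a constant, $\|p'-p\|\le e_v$, and $\|p-r\|\le a_v$. The right side therefore has absolute value at most $K(e_v^2+e_va_v)$. With (13), this yields
$$D(p_{Z|V=v}\|\zeta^*)-D(p_{Y|V=v}\|\beta)\le-c_0a_v^2+K(e_v^2+e_va_v)\le Ke_v^2.$$
Finally, $I[V;Z]\le\mathbb ED(p_{Z|V}\|\zeta^*)$ and $I[V;Y]=\mathbb ED(p_{Y|V}\|\beta)-D(p_Y\|\beta)$. Since $D(p_Y\|\beta)\le\gamma$, averaging over $v$ proves (12). ∎

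**Converse for part (a):** Consider any code of any length $n$. Let $M$ be the message, let $T=f_{e,n}(S^n)$, and put
$$L:=C_{\rm GP}-\tfrac1nI[M;Y^n].$$
Generate $J^n$ memorylessly from $X^n$, with $\delta$ as in Lemma 5, and set $Z_i=(S_i,J_i)$. Let $Q$ be uniform on $[1:n]$ and independent of everything else. Define
$$V:=(Q,Y^{Q-1},Z_{Q+1}^n),\qquad U:=(M,V),\qquad(S,X,Y,J):=(S_Q,X_Q,Y_Q,J_Q).$$
The tuple $(U,S,X,Y)$ is admissible. Let $\gamma$ be its gap, and put
$$\tau_Y:=H[Y]-\tfrac1nH[Y^n]\ge0,\qquad\tau_Z:=H[Z]-\tfrac1nH[Z^n]\ge0.$$
Telescoping $H[Y^i,Z_{i+1}^n]$ over $i$, with and without conditioning on $M$, gives
$$\tfrac1n\big(H[Y^n|M]-H[Z^n|M]\big)=H[Y|U]-H[Z|U], \tag{14}$$
$$\tfrac1n\big(H[Y^n]-H[Z^n]\big)=H[Y|V]-H[Z|V]. \tag{15}$$

**Consider $\gamma$ and $\tau_Y$:** We have
$$\begin{aligned}
\tfrac1nH[Y^n|M]&\overset a\ge H[Y|U]-H[Z|U]+H[S]+H[J|X]\\
&\overset b=H[Y|U]+I[U;S]-I[X;J|US]\\
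&\overset c\ge H[Y|U]+I[U;S]-\gamma/2.
\end{aligned}$$
Here $a$ uses (14) and $H[Z^n|M]\ge H[S^n|M]+H[J^n|MS^nX^n]$, $b$ uses the Markov chain $(U,S)-X-J$, and $c$ uses (12). Subtracting from $\frac1nH[Y^n]=H[Y]-\tau_Y$, we obtain
$$\gamma/2+\tau_Y\le L. \tag{16}$$

**Consider $\tau_Z$:** By (15), (12) and (16),
$$\tau_Z=\tau_Y+I[V;Z]-I[V;Y]\le KL. \tag{17}$$
The message is independent of $S^n$, so $X$ is independent of $S$ given $(T,Q)$. Let $\pi_{T,Q}$ be the law of $X$ given $(T,Q)$. Then
$$\begin{aligned}
\tau_Z&\overset a=H[J|S]-\tfrac1nH[J^n|S^n]\\
&\overset b\ge I[J;TQ|S]\\
&\overset c\ge\tfrac12\delta^2\,\mathbb E\|\pi_{T,Q}-p_{X|S}(\cdot|S)\|^2.
\end{aligned}$$
Here $a$ holds because $S^n$ is i.i.d. Step $b$ holds because $T$ is a function of $S^n$, so that $H[J^n|S^n]\le\sum_iH[J_i|S_iT]$. Step $c$ uses (11).

By Lemma 3 and (16), each $p_{X|S}(\cdot|s)$ is within $K\sqrt L$ of $p^*_{X|S}(\cdot|s)$. Since $\delta$ is a fixed constant, (17) gives
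$$\mathbb E\|\pi_{T,Q}-p^*_{X|S}(\cdot|S)\|^2\le KL.$$
Lemma 4 now yields
$$\tfrac1n\log M_{e,n}\ge H[S]-\tfrac1nH[S^n|T]\ge H[S]-H[S|TQ]\ge H[S]-K\psi(L).$$
The constant does not depend on $n$. By Fano's inequality, a reliable code sequence of rate $R$ has $\limsup L\le C_{\rm GP}-R$. Therefore, for every $R_S$,
$$H[S]-R_S\le K\psi\big(C_{\rm GP}-C(R_S)\big). \tag{18}$$
This proves $R_S^*=H[S]$. Inverting $\psi$ gives $C_{\rm GP}-C(H[S]-\Delta)\ge c\Delta/\log(1/\Delta)$ for small $\Delta$. Together with (10), this proves (a).

**Converse for part (c):** Take any law allowed in Theorem 1, and let $\gamma$ be the gap of $(U,S,X,Y)$. Since $U-\tilde S-S$,
$$L:=C_{\rm GP}-I[U;Y]+I[U;\tilde S]=\gamma+I[U;\tilde S|S].$$
Consider the four conditional laws
$$p_{X|\tilde S}=p_{X|\tilde SS},\qquad p_{\hat U(S)|\tilde SS},\qquad p_{\hat U(S)|S},\qquad p^*_{X|S}.$$
The mean squared distance between consecutive ones is at most $KL$. For the first and last pairs this follows from Lemma 3. For the middle pair it follows from Pinsker's inequality and $I[\hat U;\tilde S|S]\le L$.

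Lemma 4 gives $H[S|\tilde S]\le K\psi(L)$. Thus (18) holds for $C_{\rm HE}$ with no condition on $\eta$. Together with (10), this proves (c). ∎

## 4 Proof of Theorem 4

### 4.1 Binary outputs

Extreme strategies and induced degradation for binary-output channels are the subject of [14]. The first two steps below derive the strict forms that we need, and we claim no novelty for them.

Let $\mathcal Y=\{0,1\}$. For almost every channel, $W>0$, and for each $s$ the function $x\mapsto W(1|x,s)$ has a unique maximizer $u_+(s)$ and a unique minimizer $u_-(s)$. Denote the extreme values by $w_+(s)>w_-(s)$.

**Regularity:** Let $u$ be tight. Then $\mu^u$ maximizes $D(\mu W\|\beta)$ among laws with state marginal $q_u$. Over these laws, $(\mu W)(1)$ ranges over a nondegenerate interval whose endpoints are attained only by $u_+$ and $u_-$. By strict convexity, either $u=u_+$ and $b_u(1)>\beta(1)$, or $u=u_-$ and $b_u(1)<\beta(1)$. Now (8) forces both strategies to be tight and used, and it determines their weights. The channel is therefore regular.

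**The bound $\eta<1$:** Write $q_\pm,b_\pm$ for the laws belonging to $u_\pm$. By (7),
$$\log\frac{q_+(s)}{q_-(s)}=\sum_yW_{u_+}(y|s)\log\frac{b_+(y)}{\beta(y)}-\sum_yW_{u_-}(y|s)\log\frac{b_-(y)}{\beta(y)}. \tag{19}$$
Each sum lies strictly between its two logarithms. Hence
$$\frac{b_+(0)}{b_-(0)}<\frac{q_+(s)}{q_-(s)}<\frac{b_+(1)}{b_-(1)}.$$
So $(q_+(s),q_-(s))=\sum_y\Lambda(s|y)\,(b_+(y),b_-(y))$ with positive coefficients $\Lambda(s|y)$. The two vectors on the right are linearly independent, and summing over $s$ shows that $\Lambda$ is stochastic. Thus $\alpha q=(\alpha b)\Lambda$ for every $\alpha$. Applying (2) to each $\alpha=p_{U|V=v}$ and averaging gives $\eta<1$.

**Separation:** Put $\ell(s):=\log\big(p^*(u_+|s)/p^*(u_-|s)\big)$. States $s\ne s'$ can have the same input law only if $\ell(s)=\pm\ell(s')$. The function $\ell$ depends on $W$ only through $(w_+,w_-)$, which ranges over the convex open set
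$$\Omega:=\{0<w_-(s)<w_+(s)<1\text{ for all }s\}.$$

The vector $(p^*(u_+|s))_s$ is the unique maximizer of the Gel'fand-Pinsker objective restricted to $u_\pm$, so it is continuous on $\Omega$. It lies in $(0,1)^{\mathcal S}$, where the objective is jointly real analytic in the vector and in $(w_+,w_-)$. Near the maximizer, the construction in Lemma 3 has $\hat U=U$. The third bound of that lemma then shows that the Hessian is negative definite. By the implicit function theorem, $\ell$ is real analytic on $\Omega$.

Neither $\ell(s)-\ell(s')$ nor $\ell(s)+\ell(s')$ vanishes identically:

- If $w_+(s)>w_+(s')$ and $w_-(s)>w_-(s')$, then (19) gives $\ell(s)>\ell(s')$.
- If $w_\pm$ do not depend on the state, then $\ell$ is the constant log-odds of the capacity-achieving input of a binary channel. This is nonzero near the Z-channel $(w_+,w_-)=(1/2,0)$, whose optimal input law is $(2/5,3/5)$.

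Their zero sets therefore have measure zero. On each of the finitely many sets of channels with fixed $(u_+,u_-)$, the map $W\mapsto(w_+,w_-)$ is a coordinate projection. Hence almost every $W$ is separating, which proves (a).

### 4.2 A channel that needs very little help

Consider a pair of memory cells in which Alice may write to only one. The uniform state $s\in\{0,1\}$ indicates the more reliable cell. The input $(a,\sigma)\in\{0,1\}\times\{\pm1\}$ writes $\sigma$ to cell $a$, and the other cell reads as a fair coin:
$$W(y_0,y_1|(a,\sigma),s)=\tfrac14\big(1+\theta_{a\oplus s}\,\sigma y_a\big),\qquad y_0,y_1\in\{\pm1\}.$$
Here $1>\theta_0>\theta_1>0$. Put $\bar\theta:=(\theta_0+\theta_1)/2$, $d:=(\theta_0-\theta_1)/2$, and
$$\phi(t):=\log2-h\Big(\frac{1+t}2\Big)=\sum_{k\ge1}\frac{t^{2k}}{2k(2k-1)}.$$
Assume that $2\phi(\bar\theta)>\phi(\theta_0)$. This holds whenever $\theta_1$ is close to $\theta_0$.

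**The optimizer:** Try $\beta$ uniform and $\lambda$ equal to the constant
$$\max_{|t|\le1}\big(\phi(\bar\theta+td)-\phi(t)\big).$$
For a constant strategy $u=(a,\sigma)$ and $q(a)=(1+t)/2$, we have $G_u(q)+\lambda=\phi(\bar\theta+td)-\phi(t)$. So $\max G_u=0$. By Lemma 1(a), the maximizer $t^*$ is unique and interior. It satisfies
$$\operatorname{artanh}t^*=d\operatorname{artanh}(\bar\theta+t^*d),$$
and therefore $0<t^*\le d\operatorname{artanh}\theta_0$.

Now take a nonconstant strategy $s\mapsto(a_s,\sigma_s)$ and $q(0)=(1+t)/2$. The output law is $(1+z(y))/4$, where $z(y)=\sum_sq(s)\theta_{a_s\oplus s}\sigma_sy_{a_s}$. Under $\beta$, the variable $z$ is symmetric and $|z|\le\theta_0$. The cross term in $\mathbb Ez^2$ is zero or negative, so $\mathbb Ez^2\le\theta_0^2(1+t^2)/2$. The power series gives
$$G_u(q)+\lambda=\mathbb E\phi(z)-\phi(t)\le\phi(\theta_0)\frac{1+t^2}2-\frac{t^2}2\le\frac{\phi(\theta_0)}2<\phi(\bar\theta)\le\lambda.$$

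By (5), $G\le0$ everywhere. The uniform law on the four constant strategies solves (8). By (4) it is optimal, and $(\beta,\lambda)$ is the pair of Lemma 1(b). It is the only solution of (8): the equation $\alpha b=\beta$ balances the signs in each cell, and $\alpha q=P$ balances the two cells because $t^*>0$. The channel is thus regular. It is separating because $p^*(a=s|s)=(1+t^*)/2$.

**The description rate:** Let $V$ be the chosen cell $a$. Then $I[V;S]=\phi(t^*)>0$ and $I[V;Y]=0$, so $\eta=\infty$. Given $V$, the pair $(U,X)$ is independent of $S$. Lemma 2 with constant $\tilde S$ gives
$$R_S^*\le\phi(t^*)=I_{p^*}[X;S].$$

For the reverse inequality, take $\delta=0$ in the derivation of (16). Then $I[X;J|US]=0$, so (16) holds with no assumption on $\eta$. By Lemma 3, $p_{SX}\to p^*_{SX}$ as $L\to0$. Also,
$$\log M_{e,n}\ge I[S^n;T]\ge I[S^n;X^n]\ge nI[S;X].$$
Hence $R_S^*=\phi(t^*)$, which tends to zero as $\theta_1\uparrow\theta_0$. For instance, $(\theta_0,\theta_1)=(0.9,0.5)$ gives $t^*\approx0.187$ and $R_S^*\approx0.025$ bit. By Theorem 3(c), the rate in Theorem 1 needs the full bit to reach $C_{\rm GP}$.

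**Nearby channels:** Let $W_j\to W$. By compactness and uniqueness, any optimizers for $W_j$ converge to $p^*$. For large $j$, the four constant strategies are therefore used. Their laws $q_u,b_u$ converge, as do $\beta$ and, by (7), $\lambda$. The other strategies remain non-tight, and the four vectors $(q_u,b_u)$ remain linearly independent. So $W_j$ is regular. Separation and the inequality $I[V;S]>I[V;Y]$ persist by continuity, and constant strategies are not injective. This proves (b). ∎

**Remark.** Regularity cannot simply be dropped from Theorem 3(a). Consider the defective memory of [2, 15], with each cell stuck at a uniform bit with probability $p\in(1/2,1)$. Here $C_{\rm GP}=(1-p)\log2$. The optimizer $U=X=Y$ has distinct input laws and $\eta=p<1$.

Let Bob output the syndrome of $Y^n$ under a random binary matrix with $\lfloor n(1-p-\epsilon)\rfloor$ rows. Its restriction to the working cells has full row rank with high probability. Alice then needs only the set of working cells and the contribution of the stuck cells to the syndrome. Hence $R_S^*\le h(p)+(1-p)\log2<H[S]$.

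## 5 Conclusion and Acknowledgement

For regular separating channels with $\eta<1$, which include almost all binary-output channels, no choice of auxiliary sequences in (1) reaches the Gel'fand-Pinsker capacity below the state entropy. The single-letter rate of Theorem 1 then has the correct order of loss near $H[S]$. On an open set of channels with $\eta>1$, that rate is strictly suboptimal.

We have not settled the case $\eta=1$, the general value of $R_S^*$ when $\eta>1$, or the constant in Theorem 3(a). Our converse conditions on values of past outputs, so noncommuting outputs will need a further idea.

The question arose from reading [1]. We are indebted to [12] for the auxiliary receiver method and to [2] for the common layer. Equations (14) and (15) are forms of the Csiszár sum identity [13].

## References

[1] N. A. Warsi and J. Coon, "Coding for classical-quantum channels with rate limited side information at the encoder: An information-spectrum approach," arXiv:1512.03878, 2015.

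[2] C. Heegard and A. El Gamal, "On the capacity of computer memory with defects," *IEEE Trans. Inf. Theory*, vol. 29, pp. 731–739, 1983.

[3] S. Gel'fand and M. Pinsker, "Coding for channel with random parameters," *Probl. Control Inf. Theory*, vol. 9, pp. 19–31, 1980.

[4] T. M. Cover, "The capacity of the relay channel," in *Open Problems in Communication and Computation*. Springer, 1987.

[5] X. Wu, L. P. Barnes and A. Özgür, "'The capacity of the relay channel': Solution to Cover's problem in the Gaussian case," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

[6] J. Liu, "Minoration via mixed volumes and Cover's problem for general channels," *Probab. Theory Relat. Fields*, vol. 183, 2022.

[7] A. Rosenzweig, Y. Steinberg and S. Shamai, "On channels with partial channel state information at the transmitter," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[8] A. Lapidoth and G. Marti, "Encoder-assisted communications over additive noise channels," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

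[9] A. Lapidoth and L. Wang, "State-dependent DMC with a causal helper," arXiv:2304.12687, 2023.

[10] A. Lapidoth, L. Wang and Y. Yan, "State-dependent channels with a message-cognizant helper," arXiv:2311.08220, 2023.

[11] J. Körner and K. Marton, "Comparison of two noisy channels," in *Topics in Information Theory*. North-Holland, 1977.

[12] A. Gohari and C. Nair, "Outer bounds for multiuser settings: The auxiliary receiver approach," *IEEE Trans. Inf. Theory*, vol. 68, 2022.

[13] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge University Press, 2011.

[14] "Binary-output Gelfand-Pinsker channels: Extreme strategies and induced degradation," arXiv:2612.46112.

[15] A. V. Kuznetsov and B. S. Tsybakov, "Coding in a memory with defective cells," *Probl. Peredachi Inf.*, vol. 10, no. 2, 1974.
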